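# Sharp Risk Bounds and Calibration for SPO+ on Strongly Convex Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In predict-then-optimize problems, a model forecasts the coefficients of a linear objective and is judged by the regret of the resulting decision, called the SPO loss. Liu and Grigas (2021) proved that the convex surrogate SPO+ is linearly calibrated when the feasible region is a level set of a smooth, strongly convex function and the noise is rotationally symmetric. For condition number $\kappa$ and relative noise level $\beta$, their slope is of order $\kappa^{-9/2}/(1+\beta^2)$. We determine the best possible slope up to universal constants, for every $\kappa$, $\beta$ and dimension $d\ge2$. It is $1/(\kappa(1+\beta\sqrt\kappa))$ for $d\ge4$, gains a logarithmic factor for $d=3$, and is $1/(\kappa(1+\beta))$ for $d=2$. For centrally symmetric costs, we then replace rotational symmetry by a necessary and sufficient condition. Finally, we show that the worst-case slope is felt by the estimator. In fixed dimension $d\ge4$, under a Rademacher complexity bound, empirical SPO+ minimization has worst-case excess risk of order $\kappa^2/\sqrt n$ per unit width of the feasible region. The minimax order is $\kappa/\sqrt n$, and it is attained by a convex loss that ignores the feasible region.

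## 1 Introduction

Many decisions are made by solving an optimization problem whose costs must first be estimated from contextual data. An investor, for instance, forecasts returns and then chooses a portfolio. For linear objectives, Elmachtoub and Grigas (2022) proposed scoring a forecast by the regret of the decision it induces, the SPO loss, and training with a convex surrogate, the SPO+ loss. A calibration inequality justifies this substitution by converting excess surrogate risk into excess decision risk.

Liu and Grigas (2021) obtained such inequalities in general dimension. Their strongest result concerns level sets of a $\mu$-strongly convex, $L$-smooth function. Let $\kappa=L/\mu$, and suppose that the noise is rotationally symmetric with coefficient of variation at most $\beta$. They showed that

$$
\text{excess SPO+ risk}\ \ge\ \frac{1}{4(1+\beta^2)\kappa^{9/2}}\cdot\text{excess SPO risk},\tag{1}
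$$

and deduced an $n^{-1/2}$ rate for the empirical SPO+ minimizer. The implied sample size contains a factor $\kappa^9$, so the usefulness of the guarantee depends on how much of this factor is real.

This paper determines how far (1) can be improved. Section 3 finds the optimal slope. The exponent $9/2$ drops to $3/2$, and an explicit feasible region with Gaussian costs shows that it drops no further when $d\ge3$. In the plane the optimal exponent is $1$. Section 4 shows that, for centrally symmetric costs, linear calibration holds exactly when the expected cosine between the cost and its mean stays away from zero. Under a variance bound alone, rotational symmetry can therefore be dropped if and only if $\beta<1$. Section 5 constructs a well-specified problem on which every empirical SPO+ minimizer suffers the worst-case slope. On that problem, training as though the feasible region were a Euclidean ball is better by a factor of order at least $\kappa$, in fixed dimension.

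Calibration functions were developed by Bartlett et al. (2006) and Steinwart (2007), and Osokin et al. (2017) stressed the importance of their constants. For SPO+, Ho-Nguyen and Kılınç-Karzan (2022) proved linear calibration in dimension one under a margin condition on the sign of the cost. Our expected cosine is a multivariate version of that margin. Later work treats dependent data (J. Liu et al., 2024) and uniqueness of the population minimizer (Xu et al., 2026). We know of no earlier improvement of (1), and of no example limiting its exponent. Hu et al. (2022) showed that methods which ignore the optimization problem can outperform integrated ones. Wan and Liu (2026) gave a loss that ignores the feasible region and is linearly calibrated on strongly convex level sets, with a $1/n$ rate for VC-type classes. Our lower bounds concern classes controlled only through their Rademacher complexity. Yang and Yuan (2026) relate minimax regret without features to second differences of the support function, a mechanism that also appears in Theorem 3(c).

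**Notation.** Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm and $B$ is its unit ball. We write $\|u\wedge v\|^2=\|u\|^2\|v\|^2-(u^Tv)^2$, and $\partial_v^2$ for the second derivative in direction $v$. The diameter and minimal width of $S$ are $D_S$ and $d_S$. The symbols $\gtrsim$ and $\asymp$ hide positive universal constants, which do not depend on $d$.

## 2 Framework and preliminaries

Let $S\subset\mathbb R^d$ be compact and convex, and let $w^*(c)$ minimize $c^Tw$ over $S$. Put

$$
h(c)=-c^Tw^*(c),\qquad V(p,q)=p^T\big(w^*(q)-w^*(p)\big).
$$

Then $h$ is the support function of $-S$, and $V$ is its Bregman divergence. The two losses are

$$
\ell_{\rm SPO}(\hat c,c)=V(c,\hat c),\qquad \ell_{\rm SPO+}(\hat c,c)=V(2\hat c-c,c).
$$

This Bregman form of SPO+ is also used by Ziliaskopoulos and Vinel (2026). A subscript $B$ refers to the case $S=B$. Thus $V_B(p,q)=\|p\|-p^Tq/\|q\|$.

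Every conditional law $P$ of the cost $c$ given the features $x$ is assumed to have a density and a finite mean $\bar c\ne0$. The noise $\xi=c-\bar c$ is assumed to be centrally symmetric. For a prediction $\hat c=\bar c+\Delta$, the conditional excess SPO risk is $V(\bar c,\hat c)$. Since $2\bar c-c$ has the same law as $c$, the conditional excess SPO+ risk is

$$
G(\hat c)=\mathbb E\,V(c+2\Delta,c)=F(\bar c+2\Delta)-F(\bar c)-2\Delta^T\nabla F(\bar c),\qquad F(z)=\mathbb E\,h(z+\xi).\tag{2}
$$

This identity is due to Elmachtoub and Grigas (2022).

**Definition 2.1.** For $\kappa\ge1$, let $\mathcal S_\kappa$ consist of the sets $\{w:f(w)\le r\}$, where $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, $L/\mu=\kappa$, and $r>f_{\min}=\min f$.

**Definition 2.2.** The following classes of joint distributions are defined by conditions on every conditional law.

- $\mathcal Q_\beta$ requires $\mathbb E\|\xi\|^2\le\beta^2\|\bar c\|^2$.
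- $\mathcal P_\beta$ requires the same bound and rotational symmetry of $\xi$.
- $\mathcal P_{\alpha,\beta}$ requires rotational symmetry of $\xi$ and $P(\|\xi\|\le\beta\|\bar c\|)\ge\alpha$.

The last two are the classes of Liu and Grigas. Their version with the norm $\sqrt{w^TAw}$ reduces to this one through $(w,c)\mapsto(A^{1/2}w,A^{-1/2}c)$, which preserves both losses.

**The calibration slope.** Let $\lambda(S,P)$ be the largest $\lambda$ such that $G(\hat c)\ge\lambda V(\bar c,\hat c)$ for all $\hat c$. It suffices to check such inequalities for $\hat c\ne0$, because $G$ is continuous and $V(\bar c,0)\le V(\bar c,-t\bar c)$ for every $t>0$. Let $\Lambda(S,\mathcal P)$ be the infimum of $\lambda(S,P)$ over the conditional laws in a class $\mathcal P$.

The calibration function $\hat\delta(\epsilon;\mathcal P)$ is the infimum of $G(\hat c)$ subject to $V(\bar c,\hat c)\ge\epsilon$. Rescaling $c$ and $\hat c$ multiplies both excess risks by the same factor. Hence, for $S\in\mathcal S_\kappa$ and any class closed under rescaling, including the three above,

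$$
\hat\delta(\epsilon;\mathcal P)=\Lambda(S,\mathcal P)\,\epsilon\qquad\text{for all }\epsilon>0.
$$

The slope therefore determines the entire calibration function.

## 3 Sharp calibration for rotationally symmetric costs

Define

$$
\psi_d(\rho)=\begin{cases}
\dfrac1{1+\rho},&d=2,\\[3mm]
\dfrac{1+\log(1+\sqrt\kappa\min\{\rho,1\})}{1+\sqrt\kappa\,\rho},&d=3,\\[3mm]
\dfrac1{1+\sqrt\kappa\,\rho},&d\ge4.
\end{cases}
$$

**Theorem 1.** *For all $d\ge2$, $\kappa\ge1$, $\beta>0$ and $\alpha\in(0,1]$,*

$$
\inf_{S\in\mathcal S_\kappa}\Lambda(S,\mathcal P_\beta)\asymp\frac{\psi_d(\beta)}{\kappa},\qquad
\inf_{S\in\mathcal S_\kappa}\Lambda(S,\mathcal P_{\alpha,\beta})\asymp\frac{\alpha\,\psi_d(\beta)}{\kappa}.
$$

*More precisely, every law $P$ with rotationally symmetric noise satisfies*

$$
\inf_{S\in\mathcal S_\kappa}\lambda(S,P)\gtrsim\frac1\kappa\,\mathbb E\,\psi_d\!\left(\frac{\|\xi\|}{\|\bar c\|}\right).\tag{3}
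$$

*The reverse inequality holds, with constant $32$, whenever the density is a Schwartz function, and in particular for Gaussian costs.*

For fixed $\beta$ and large $\kappa$, the optimal slope has order $\kappa^{-1}$ in the plane, $\kappa^{-3/2}\log\kappa$ in dimension three, and $\kappa^{-3/2}$ from dimension four on. For large $\beta$ it decays as $1/\beta$, whereas (1) decays as $1/\beta^2$. One family of sets is extremal in all these regimes.

**Example 3.1.** Write $w'=(w_3,\dots,w_d)$, which is absent when $d=2$. For $\eta\ge0$, let $\phi_\eta$ be the even $C^1$ function with $\phi_\eta(0)=0$ whose second derivative is $1/\kappa$ on $(-\eta,\eta)$ and $1$ outside $[-\eta,\eta]$. Define

$$
S_\eta=\Big\{w:\ \tfrac12w_1^2+\phi_\eta(w_2)+\tfrac1{2\kappa}\|w'\|^2\le\tfrac12\Big\}\in\mathcal S_\kappa .
$$

This is an ellipsoid with two short axes, flattened along the thin strip $|w_2|<\eta$. It contains $B$ and lies in $\{|w_1|\le1\}$, so its width is $2$.

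Take $\bar c=e_1$ and $\hat c=e_1+te_2$ with $t$ small. The SPO risk sees only the strip, and its excess is about $\kappa t^2/2$. The SPO+ risk averages over realized costs. For $d\ge4$ and $\beta\asymp1$, most of these select points far out along the long axes, where the boundary is sharply curved. The excess SPO+ risk is then only of order $t^2/\sqrt\kappa$.

The proof that no set is worse rests on three lemmas. For $q\ne0$, let $\gamma(q)=\|\nabla f(w^*(q))\|$, and let $\gamma_{\min}$ and $\gamma_{\max}$ be its extreme values.

**Lemma 1.** *Let $S\in\mathcal S_\kappa$. For all $p$ and all $q\neq0$,*

$$
\frac{\gamma(q)}L\,V_B(p,q)\le V(p,q)\le\frac{\gamma(q)}\mu\,V_B(p,q).\tag{4}
$$

*Moreover, $\gamma_{\max}\le\sqrt\kappa\,\gamma_{\min}$, $\ D_S\le2\gamma_{\min}/\mu$, $\ d_S\ge2\gamma_{\max}/L$ and $D_S\le\sqrt\kappa\,d_S$. For unit vectors $p,q$,*

$$
\gamma(q)\le\big(1+2\sqrt\kappa\,\|p-q\|\big)\gamma(p).\tag{5}
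$$

Inequality (4) expresses the known fact that such level sets have inner and outer tangent balls; see Journée et al. (2010) and N. Liu and Grimmer (2023). The next lemma treats the ball itself in terms of the *expected cosine*

$$
m(P)=\mathbb E\,\frac{\bar c^Tc}{\|\bar c\|\,\|c\|},
$$

which also occurs in the proof of Liu and Grigas.

**Lemma 2.** *If the noise is rotationally symmetric, then*

$$
G_B(\hat c)\ge m(P)\,V_B(2\hat c-\bar c,\bar c)\ge m(P)\,V_B(\bar c,\hat c),\qquad m(P)\ge\frac14\,\mathbb E\,\frac{\|\bar c\|}{\|\bar c\|+\|\xi\|}.
$$

Applying (4) to both excess risks, and then Lemma 2 and Jensen's inequality, already gives

$$
\lambda(S,P)\ge\kappa^{-3/2}\lambda(B,P),\qquad\Lambda(S,\mathcal P_\beta)\ge\frac{1}{4(1+\beta)\kappa^{3/2}}.\tag{6}
$$

The first inequality in (6) needs only central symmetry. The second is not sharp for small noise or in low dimension. In those regimes we need to know how much of the curvature of $h$ survives averaging.

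**Lemma 3.** *Let $S\in\mathcal S_\kappa$ with $f\in C^\infty$, and let $U$ be uniform on the unit sphere. For all $z\ne0$, $v\in\mathbb R^d$ and $\rho>0$,*

$$
\mathbb E\,\partial_v^2h(z+\rho U)\gtrsim\frac{\psi_d(\rho/\|z\|)}{\kappa}\,\partial_v^2h(z).
$$

The restriction to strongly convex feasible regions cannot be removed.

**Proposition 1.** *If a compact convex set $S$ satisfies $\Lambda(S,\mathcal P_\beta)\ge\lambda>0$, then $S$ is an intersection of balls of radius $4\sqrt d\,D_S/(\beta\lambda)$.*

The proofs for this section are in Appendix A.

## 4 Calibration for centrally symmetric costs

Rotational symmetry requires the shape of the noise to match the norm in which $f$ is well conditioned. The next theorem identifies what is needed in its place.

**Theorem 2.** *For every $S\in\mathcal S_\kappa$ and every law $P$ with centrally symmetric noise,*

$$
2^{-15}\kappa^{-3/2}\,m(P)^3\le\lambda(S,P)\le\kappa\,m(P).
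$$

*Hence $\Lambda(S,\mathcal P)>0$ if and only if $m(P)$ is bounded away from zero over the conditional laws in $\mathcal P$. Neither power of $m(P)$ can be improved, even for $S=B$.*

The criterion does not depend on which level set is used. Under a variance bound it gives a threshold.

**Corollary 4.1.** *For every $S\in\mathcal S_\kappa$ and $\beta>0$,*

$$
2^{-18}\kappa^{-3/2}(1-\beta^2)_+\le\Lambda(S,\mathcal Q_\beta)\le\kappa\,(1-\beta^2)_+ .
$$

For $\beta<1$, linear calibration holds however anisotropic the noise is. For $\beta\ge1$, the calibration function of $\mathcal Q_\beta$ vanishes identically, on every level set. The obstruction is noise parallel to $\bar c$ that reverses the cost almost half of the time. The proofs are in Appendix B.

## 5 Sharp risk bounds for the empirical minimizer

A small slope need not harm an estimator, since the estimator might avoid the predictions at which the slope is attained. We show that empirical SPO+ minimization does not always avoid them.

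For a class $\mathcal H$ of predictors, let

$$
\mathfrak R^k(\mathcal H)=\mathbb E\sup_{g\in\mathcal H}\frac1k\sum_{i=1}^k\boldsymbol\sigma_i^Tg(x_i),
$$

where the $\boldsymbol\sigma_i$ are independent and uniform on $\{\pm1\}^d$. Fix $C'>0$. Call $(\mathcal H,\mathbb P)$ *admissible* if $\mathbb P\in\mathcal P_\beta$, the class contains $g^*(x)=\mathbb E[c\mid x]$, and $\mathfrak R^k(\mathcal H)\le C'/\sqrt k$ for all $k$. These are the hypotheses of Corollary 4.1 of Liu and Grigas.

Given $n$ independent samples, let $\hat g_S$ minimize the empirical SPO+ risk over $\mathcal H$. Let $\hat g_B$ minimize the empirical risk of the convex loss

$$
V_B(2\hat c-c,c)=\|2\hat c-c\|-(2\hat c-c)^Tc/\|c\|,
$$

which does not involve $S$. We assume that measurable minimizers exist. Both predictors are used to make decisions in $S$, and $\mathcal E$ denotes the resulting excess SPO risk.

**Theorem 3.** *Put $\varepsilon_n=(1+\beta)\,d_S\,C'/\sqrt n$.*

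*(a) For every $S\in\mathcal S_\kappa$ and every admissible pair,*

$$
\mathbb E\,\mathcal E(\hat g_S)\le16\sqrt2\,\kappa^2\varepsilon_n,\qquad\mathbb E\,\mathcal E(\hat g_B)\le16\sqrt2\,\kappa\,\varepsilon_n .
$$

*For $d\ge4$, $\kappa\ge1$ and $\beta\ge1$, there is a set $S\in\mathcal S_\kappa$ for which the following hold for all sufficiently large $n$.*

*(b) There is an admissible pair, with $\mathcal H$ compact and convex and with Gaussian costs, such that with probability at least $4/5$ every empirical SPO+ minimizer satisfies*

$$
\mathcal E(\hat g_S)\gtrsim\kappa^2\varepsilon_n/\sqrt d .
$$

*(c) There is a compact convex class $\mathcal H$ such that every method of learning decisions has $\mathbb E\,\mathcal E\gtrsim\kappa\,\varepsilon_n/\sqrt d$ on some admissible pair $(\mathcal H,\mathbb P)$ with Gaussian costs.*

For fixed $d$, these bounds match in $n$, $\kappa$, $\beta$ and $C'$. No method improves the rate $n^{-1/2}$ under these hypotheses. The factor $\kappa^{9/2}D_S\le\kappa^5d_S$ obtained from (1) improves to $\kappa^2d_S$ for SPO+, and no further, while the best factor for any method is $\kappa d_S$.

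Part (a) applies to the instance in (b), so the separation between $\hat g_S$ and $\hat g_B$ occurs on a single problem. As is usual in minimax lower bounds, the classes depend on $n$. In (b), the class can fit noise along a long axis of $S_\eta$ only by accepting a common bias across the flattened strip. SPO+ charges too little for that bias and accepts it. The proof is in Appendix C.

## 6 Conclusions and open directions

We have found the optimal calibration slope of SPO+ on strongly convex level sets, characterized the symmetric cost distributions for which it is uniformly positive, and shown that SPO+ squares the minimax dependence on the condition number. Several questions remain. Theorem 3 leaves a factor $\sqrt d$, and its lower bound for SPO+ uses a constrained hypothesis class. Theorem 2 does not give the optimal joint dependence on $\kappa$ and $m(P)$. Liu and Grigas also allow functions $f$ with restricted domains. Our counterexamples belong to that larger family, but our positive results are proved only for functions on $\mathbb R^d$.

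## Appendix A. Proofs for Section 3

### A.1 Conventions and elementary facts

Put $K=-S$ and $w(c)=-w^*(c)$, so that $w(c)$ maximizes $c^Tw$ over $K$. Replacing $f$ by $f(-\,\cdot)$, we write $K=\{f\le r\}$. When a single conditional law is considered, we rescale so that $\|\bar c\|=1$ and set $z_s=\bar c+s\Delta$.

The function $G$ is convex, nonnegative and zero at $\bar c$. It is therefore nondecreasing along rays from $\bar c$. If $h$ is smooth away from the origin, Taylor's formula gives

$$
V(\bar c,\hat c)=\int_0^1s\,\partial_\Delta^2h(z_s)\,ds,\qquad V(c+2\Delta,c)=\int_0^2(2-s)\,\partial_\Delta^2h(z_s+\xi)\,ds,\tag{7}
$$

whenever the respective segment avoids the origin. The second segment does so almost surely. For the ball,

$$
\partial_v^2\|z\|=\|v\wedge z\|^2/\|z\|^3 .
$$

Directly from its definition, $\psi_d$ is nonincreasing, $\rho\psi_d(\rho)$ is nondecreasing, and $\psi_d(\rho)\le4/(1+\rho)$. In particular, $\psi_d(t\rho)\ge\psi_d(\rho)/t$ for $t\ge1$.

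### A.2 Proofs of the lemmas

**Proof of Lemma 1.** Let $y_q=\nabla f(w(q))$. Optimality gives $f(w(q))=r$ and $y_q=\gamma(q)q/\|q\|$. The quadratic upper and lower bounds for $f$ at $w(q)$ then give

$$
w(q)-\frac{y_q}L+\frac{\gamma(q)}LB\ \subseteq\ K\ \subseteq\ w(q)-\frac{y_q}\mu+\frac{\gamma(q)}\mu B .
$$

Taking support functions proves (4). The same inclusions give $D_S\le2\gamma_{\min}/\mu$ and $d_S\ge2\gamma_{\max}/L$.

Put $r'=r-f_{\min}$. The standard bounds $2\mu r'\le\gamma(q)^2\le2Lr'$ give $\gamma_{\max}\le\sqrt\kappa\gamma_{\min}$. Also, $K$ lies between concentric balls of radii $\sqrt{2r'/L}$ and $\sqrt{2r'/\mu}$, so $D_S\le\sqrt\kappa d_S$.

For (5), let $\delta=w(p)-w(q)$, which we may assume is nonzero. The function $f$ takes the same value at both points. Strong convexity and the cocoercivity inequality for smooth convex functions therefore give

$$
y_p^T\delta\ge\max\Big\{\frac\mu2\|\delta\|^2,\ \frac1{2L}\|y_p-y_q\|^2\Big\}\ge\frac{\|\delta\|\,\|y_p-y_q\|}{2\sqrt\kappa}.
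$$

Since $q^T\delta\le0$, we also have $y_p^T\delta\le\gamma(p)\|p-q\|\|\delta\|$. Thus $\|y_p-y_q\|\le2\sqrt\kappa\,\gamma(p)\|p-q\|$, which implies (5). ∎

**Proof of Lemma 2.** Write $m=m(P)$. We have $F_B(z)=\nu(\|z\|)$ for a convex nondecreasing function $\nu$ with $\nu'(1)=m$. With $y=2\hat c-\bar c$, identity (2) gives

$$
G_B(\hat c)=\nu(\|y\|)-\nu(1)-m(\bar c^Ty-1)\ge m(\|y\|-\bar c^Ty)=mV_B(y,\bar c).
$$

For $u=\hat c/\|\hat c\|$,

$$
V_B(y,\bar c)\ge(u-\bar c)^Ty=(2\|\hat c\|+1)(1-\bar c^Tu)\ge V_B(\bar c,\hat c).
$$

To bound $m$, fix $\xi$ not parallel to $\bar c$ and put $N(z)=\frac12(\|z+\xi\|+\|z-\xi\|)$. Since $\nabla N(0)=0$,

$$
m_\xi:=\bar c^T\nabla N(\bar c)=\frac12\sum_\pm\int_0^1\frac{\|\bar c\wedge\xi\|^2}{\|s\bar c\pm\xi\|^3}\,ds\in(0,1].\tag{8}
$$

Central symmetry gives $m=\mathbb E\,m_\xi$. Under rotational symmetry, the conditional mean of $\|\bar c\wedge\xi\|^2$ given $\|\xi\|=\rho$ is at least $\rho^2/2$. The conditional mean of $m_\xi$ is therefore at least

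$$
\frac{\rho^2}2\int_0^1\frac{ds}{(s+\rho)^3}=\frac{1+2\rho}{4(1+\rho)^2}\ge\frac1{4(1+\rho)}.\qquad∎
$$

**Proof of Lemma 3.** The boundary of $K$ is smooth with positive curvature, so $h$ is smooth away from the origin. Letting $p\to q$ in (4) gives

$$
\frac{\gamma(q)}L\,\partial_v^2\|q\|\le\partial_v^2h(q)\le\frac{\gamma(q)}\mu\,\partial_v^2\|q\|.\tag{9}
$$

By homogeneity, assume $\|z\|=\|v\|=1$. Put $\gamma=\gamma(z)$, $\tau=\min\{\rho,1\}$ and $Q=\mathbb E\,\partial_v^2h(z+\rho U)$. Changing the sign of $v$ if necessary, write $v=ae-bz$, where $e\perp z$ is a unit vector, $a,b\ge0$ and $a^2+b^2=1$. By (9), $\partial_v^2h(z)\le\gamma a^2/\mu$. It suffices to prove, for $a>0$, that

$$
Q\gtrsim\psi_d(\rho)\,\gamma a^2/L.\tag{10}
$$

The unit vector in the direction of $z+y$ is within $2\min\{\|y\|,1\}$ of $z$. So (5) gives

$$
\gamma(z+y)\ge\frac{\gamma}{1+4\sqrt\kappa\min\{\|y\|,1\}}.\tag{11}
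$$

*The case $d\ge4$.* The positive semidefinite matrix $\mathbb E\,\nabla^2\|z+\rho U\|$ commutes with all orthogonal maps fixing $z$. It therefore has $z$ as an eigenvector and acts as a scalar on $z^\perp$. The trace of $\nabla^2\|q\|$ over $z^\perp$ is at least $(d-2)/\|q\|$, so this scalar is at least $\frac{d-2}{(d-1)(1+\rho)}$. By (9) and (11),

$$
Q\gtrsim\frac{\gamma a^2}{L(1+\rho)(1+4\sqrt\kappa\tau)}.
$$

Since $(1+\rho)(1+4\sqrt\kappa\tau)\le9(1+\sqrt\kappa\rho)$, this proves (10).

*Two estimates for $d\le3$.* We first project the sphere onto the hyperplane $z+z^\perp$. For $y\perp z$ with $\|y\|<\tau$, the ray from the origin through $z+y$ leaves the ball $z+\rho B$ at a point $\theta(z+y)$ with $\theta>1$. We have

$$
\rho^2=(\theta-1)^2+\theta^2\|y\|^2\le2\theta^2,
$$

so $\theta\ge\rho/(\sqrt2\tau)$. The solid angle element is $dy/\|z+y\|^d$. Hence the area element of the sphere at the exit point is at least $\theta^{d-1}dy/\sqrt2$.

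The Hessian of $h$ is homogeneous of degree $-1$. At $z+y$ it annihilates $z+y$, so there we may replace $v$ by $Y(y)=v+b(z+y)=ae+by$. Dividing by the area of the sphere, we obtain

$$
Q\gtrsim\frac{J}{\rho\,\tau^{d-2}},\qquad J=\int_{y\perp z,\ \|y\|<\tau}Y(y)^T\nabla^2h(z+y)\,Y(y)\,dy.\tag{12}
$$

Next, let $y,u\perp z$ with $\|u\|\ge1$, and suppose that $y$ and $y+lu$ lie in $B$, where $l>0$. Taylor's formula and (4) give

$$
\int_0^l\partial_u^2h(z+y+su)\,ds\ge\frac{V(z+y+lu,\,z+y)}{l}\gtrsim\frac{\gamma(z+y)\,l}{L}.\tag{13}
$$

The last step uses $\partial_u^2\|\cdot\|\ge2^{-3/2}$ on the segment. Unlike a pointwise use of (9), this estimate involves $\gamma$ only at the starting point.

*The case $d=2$.* At $y=se$ with $s\ge0$ we have $Y=(a+bs)e$. Applying (13) with $y=0$, $u=e$ and $l=\tau$ gives $J\gtrsim a^2\gamma\tau/L$. Since $\tau/\rho\ge1/(1+\rho)$, (12) proves (10).

*The case $d=3$.* Let $e'$ be a unit vector orthogonal to $z$ and $e$. For $0\le t\le\min\{a,\tau\}/4$ and $0\le s\le\tau/2$, put

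$$
u_t=e+(bt/a)e',\qquad y(s,t)=te'+su_t .
$$

The map $(s,t)\mapsto y(s,t)$ is injective and has Jacobian $1+bs/a\ge1$. Its coordinates along $e$ and $e'$ lie in $[0,\tau/2]$ and $[0,3\tau/8]$, so $\|y(s,t)\|<\tau$. Moreover, $Y(y(s,t))=(a+bs)u_t$. Thus (13) and (11) give

$$
J\gtrsim\frac{a^2\gamma\tau}L\int_0^{\min\{a,\tau\}/4}\frac{dt}{1+4\sqrt\kappa t}
\gtrsim\frac{a^2\gamma\tau^2}{L(1+\sqrt\kappa\tau)}\log\big(1+\sqrt\kappa\min\{a,\tau\}\big).
$$

For a second bound, let $\omega=\max\{1,\tau/a\}$. The integral of $\|Y\|^2$ over the disc is $\pi\tau^2(a^2+b^2\tau^2/2)\gtrsim\tau^2a^2\omega^2$. So (9) and (11) give

$$
J\gtrsim\frac{a^2\gamma\tau^2}{L(1+\sqrt\kappa\tau)}\,\omega^2 .
$$

Since $\tau=\omega\min\{a,\tau\}$ and $\omega^2\ge1+\log\omega$,

$$
\omega^2+\log\big(1+\sqrt\kappa\min\{a,\tau\}\big)\ge1+\log(1+\sqrt\kappa\tau).
$$

Add the two bounds on $J$ and apply (12). As $\rho(1+\sqrt\kappa\tau)/\tau\le2(1+\sqrt\kappa\rho)$, we obtain (10). ∎

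### A.3 The lower bounds in Theorem 1

We first prove (3). Fix $\hat c\ne0$.

We may assume $f\in C^\infty$. Indeed, mollification preserves $\mu$ and $L$, and the mollified level sets converge to $K$ in Hausdorff distance. Since $K$ is strictly convex, their maximizers converge at every nonzero cost. Both excess risks then converge, by dominated convergence and the bound $V(c+2\Delta,c)\le2D_S\|\Delta\|$.

Suppose first that $\|z_s\|\ge1/4$ for all $s\in[0,1]$. Condition on $\|\xi\|$ and apply (7) and Lemma 3:

$$
G(\hat c)\gtrsim\frac{\mathbb E\,\psi_d(4\|\xi\|)}\kappa\int_0^1\partial_\Delta^2h(z_s)\,ds\ge\frac{\mathbb E\,\psi_d(\|\xi\|)}{4\kappa}\,V(\bar c,\hat c).
$$

Otherwise some $z=z_s$ with $s\in[0,1]$ has $\|z\|<1/4$, which implies $V_B(2z-\bar c,\bar c)\ge1$. By Lemmas 1 and 2,

$$
G(\hat c)\ge G(z)\ge\frac{\gamma_{\min}}L\,m(P),\qquad V(\bar c,\hat c)\le D_S\le\frac{2\gamma_{\min}}\mu .
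$$

Since $m(P)\ge\mathbb E\,\psi_d(\|\xi\|)/16$, this completes the proof of (3).

For $\mathcal P_{\alpha,\beta}$, monotonicity gives $\mathbb E\,\psi_d(\|\xi\|)\ge\alpha\psi_d(\beta)$. For $\mathcal P_\beta$, Markov's inequality gives $P(\|\xi\|\le2\beta)\ge3/4$, and hence $\mathbb E\,\psi_d(\|\xi\|)\ge\frac38\psi_d(\beta)$. ∎

### A.4 Tightness of the bounds in Theorem 1

Take $\bar c=e_1$, and let $\xi$ have a rotationally symmetric Schwartz density. A subscript $\eta$ refers to the set $S_\eta=-S_\eta$ of Example 3.1.

*The excess SPO risk.* The set $S_\eta$ is contained in the ellipsoid $w_1^2+(w_2^2+\|w'\|^2)/\kappa\le1$ and agrees with it where $|w_2|<\eta$. For $y\perp e_1$ with $\|y\|<\eta/\kappa$, the maximizer of $(e_1+y)^Tw$ over this ellipsoid is $(e_1+\kappa y)/\sqrt{1+\kappa\|y\|^2}$, which belongs to $S_\eta$. For such $y$,

$$
h_\eta(e_1+y)=\sqrt{1+\kappa\|y\|^2},\qquad V_\eta(e_1,e_1+y)=1-(1+\kappa\|y\|^2)^{-1/2}.\tag{14}
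$$

*The excess SPO+ risk.* The function $F_\eta$ is smooth. Put $H_\eta=\partial_{e_2}^2F_\eta(e_1)$. By (2), $G_\eta(e_1+te_2)=2H_\eta t^2+o(t^2)$. Comparison with (14) gives

$$
\lambda(S_\eta,P)\le4H_\eta/\kappa\qquad(\eta>0).
$$

As $\eta\to0$, we have $h_\eta\to h_0$ uniformly on the unit sphere, where

$$
h_0(c)=\sqrt{c_1^2+c_2^2+\kappa\|c'\|^2}.
$$

Placing both derivatives on the density shows that $H_\eta\to H_0$.

*Bounding $H_0$.* A radial function $k$ on the plane of $e_1,e_2$ that is smooth near $e_1$ satisfies $\partial_{e_2}^2k(e_1)=\partial_{e_1}k(e_1)$. The restriction of $F_0$ to this plane is radial, so

$$
H_0=\mathbb E\big[c_1/h_0(c)\big].
$$

Condition on $\xi'$ and $\|\xi\|$, which makes $(\xi_1,\xi_2)$ uniform on a circle. The conditional mean of $c_1/h_0(c)$ is at most $1$.

Put $M=\max\{\|\xi\|-1,\sqrt\kappa\|\xi'\|\}$. If $M>0$, then $h_0(c)\ge M$ on the whole circle. The conditional mean of $h_0(z+\xi)$ is then radial in the plane and smooth near $e_1$. Since $\partial_{e_2}^2h_0\le1/h_0$, the same identity bounds the conditional mean of $c_1/h_0(c)$ by $1/M$. Therefore

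$$
H_0\le\mathbb E\,\frac1{\max\{1,M\}}\le4\,\mathbb E\,\frac1{1+\|\xi\|+\sqrt\kappa\|\xi'\|}.
$$

Write $\xi=\rho U$ and let $I=\mathbb E_U(1+\rho+\sqrt\kappa\rho\|U'\|)^{-1}$. Recall that $\Pr(\|U'\|\le s)=s^{d-2}$ on $[0,1]$ when $d\ge3$.

- For $d=2$, $I=\psi_2(\rho)$.
- For $d=3$, $I\le1$ and $\sqrt\kappa\rho I=\log\big(1+\frac{\sqrt\kappa\rho}{1+\rho}\big)$. Adding these relations gives $I\le\psi_3(\rho)$.
- For $d\ge4$, $I\le\psi_d(\rho)\,\mathbb E\|U'\|^{-1}\le2\psi_d(\rho)$.

Thus

$$
H_0\le8\,\mathbb E\,\psi_d(\|\xi\|).\tag{15}
$$

Letting $\eta\downarrow0$ proves the reverse of (3) with constant $32$.

*Choice of the noise.* For $\mathcal P_\beta$, take $\xi\sim\mathcal N(0,\beta^2I_d/d)$. Then $\mathbb E[\beta/\|\xi\|]$ equals $\sqrt\pi$ for $d=2$ and is at most $\sqrt{d/(d-2)}\le\sqrt\pi$ for $d\ge3$. Hence

$$
\mathbb E\,\psi_d(\|\xi\|)\le\psi_d(\beta)\,\mathbb E\max\{1,\beta/\|\xi\|\}\le3\psi_d(\beta).\tag{16}
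$$

For $\mathcal P_{\alpha,\beta}$, take a smooth radial density with mass $\alpha$ on $\beta/2\le\|\xi\|\le\beta$ and the remaining mass on $T\le\|\xi\|\le2T$. For large $T$,

$$
\mathbb E\,\psi_d(\|\xi\|)\le2\alpha\psi_d(\beta)+\psi_d(T)\le3\alpha\psi_d(\beta).\qquad∎
$$

### A.5 Proof of Proposition 1

Let $\xi\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma=\beta/\sqrt d$, and fix $w_0\in K$. For a unit vector $v$, Gaussian integration by parts gives

$$
\partial_v^2F(z)=\sigma^{-2}\,\mathbb E\big[(v^T\xi)\,v^T(w(z+\xi)-w_0)\big]\le D_S/\sigma .
$$

So $G(\hat c)\le2D_S\|\Delta\|^2/\sigma$. Apply this with unit vectors $\bar c=p$ and $\hat c=q$. With $R=4D_S/(\sigma\lambda)$, it gives $V(p,q)\le R(1-p^Tq)$, that is,

$$
h(p)\le p^T(w(q)-Rq)+R .
$$

Hence $K\subseteq w(q)-Rq+RB\subseteq\{w:q^Tw\le h(q)\}$. Intersecting over all unit $q$ proves the claim. ∎

## Appendix B. Proofs for Section 4

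### B.1 Proof of Theorem 2

*Upper bound.* Central symmetry gives $G_B(0)=2m(P)$, so $G(0)\le2m(P)\gamma_{\max}/\mu$ by (4). For $t>0$, we have $V(\bar c,-t\bar c)\ge d_S\ge2\gamma_{\max}/L$. Letting $t\downarrow0$ gives $\lambda(S,P)\le\kappa\,m(P)$.

*Lower bound.* With $N$ and $m_\xi$ as in (8), we prove

$$
\lambda(B,P)\ge2^{-15}\,\mathbb E\,m_\xi^3 .\tag{17}
$$

Jensen's inequality and (6) then give the stated bound.

Fix $\hat c\notin\{0,\bar c\}$. Outside a null set, $\xi$ is not parallel to $\bar c$, and neither $\xi$ nor $-\xi$ lies on the line $\{z_s:s\in\mathbb R\}$. Fix such a $\xi$, put $\rho=\|\xi\|$, and define

$$
\Phi(z)=N(2z-\bar c)-N(\bar c)-2(z-\bar c)^T\nabla N(\bar c).
$$

Then $G_B=\mathbb E\,\Phi$. The function $\Phi$ is $4$-Lipschitz, is nondecreasing along rays from $\bar c$, and has $\Phi(0)=2m_\xi$. It suffices to show that $\Phi(\hat c)\ge2^{-15}m_\xi^3V_B(\bar c,\hat c)$. We use $V_B(\bar c,\hat c)\le2$ and $m_\xi\le1$ throughout.

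The parallelogram law gives

$$
\partial_v^2N(z)\ge\frac{\|v\wedge z\|^2+\|v\wedge\xi\|^2}{(\|z\|+\rho)^3}.\tag{18}
$$

Combining this with (7), we obtain, for every $t>0$,

$$
\min_{0\le s\le1}\|z_s\|\ge t\quad\Longrightarrow\quad\Phi(\hat c)\ge\Big(\frac t{t+\rho}\Big)^3V_B(\bar c,\hat c).\tag{19}
$$

Suppose that $\rho\le2$. If $\|z_s\|\le m_\xi/4$ for some $s\in[0,1]$, then $\Phi(\hat c)\ge\Phi(z_s)\ge m_\xi$, which suffices. Otherwise (19) applies with a factor of at least $(m_\xi/9)^3$.

Suppose that $\rho>2$. Then (8) gives

$$
m_\xi\le8\|\bar c\wedge\xi\|^2/\rho^3\le8/\rho.\tag{20}
$$

If $\|\Delta\|\le1/2$, then (19) with $t=1/2$ gives the factor $(1+2\rho)^{-3}\ge(m_\xi/20)^3$. If $\|\Delta\|>1/2$, put $v=\Delta/\|\Delta\|$. The sine of the angle between two lines satisfies the triangle inequality, so

$$
\|\bar c\wedge\xi\|\le\rho\|v\wedge\bar c\|+\|v\wedge\xi\|.
$$

Using (18), this inequality and (20), in that order,

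$$
\Phi(\hat c)\ge\Phi(\bar c+v/2)=\int_0^1(1-s)\,\partial_v^2N(\bar c+sv)\,ds
\ge\frac{\|v\wedge\bar c\|^2+\|v\wedge\xi\|^2}{16\rho^3}
\ge\frac{\|\bar c\wedge\xi\|^2}{32\rho^5}\ge2^{-14}m_\xi^3 .
$$

This proves (17).

*Optimality of the powers.* For rotationally symmetric noise, Lemma 2 and the upper bound give $\lambda(B,P)=m(P)$. This value tends to zero as the noise is scaled up.

For the cubic power, take $\bar c=e_1$ and $\xi=\pm\rho e_2$ with equal probabilities. Then $m=(1+\rho^2)^{-1/2}$ and $\partial_{e_2}^2N(e_1)=m^3$. Hence

$$
G_B(e_1+te_2)/V_B(e_1,e_1+te_2)\to4m^3\qquad(t\to0).
$$

Fix a small $t$, and then add a sufficiently small independent Gaussian to $\xi$. The resulting law has a positive density and satisfies $\lambda(B,P)\le5m(P)^3$. Taking $\rho$ large makes $m(P)$ arbitrarily small. ∎

### B.2 Proof of Corollary 4.1

Let $c_\pm=\bar c\pm\xi$ and $u_\pm=c_\pm/\|c_\pm\|$. If $\|\xi\|<1$, then $c_+^Tc_->0$, and so

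$$
m_\xi=\tfrac14(c_++c_-)^T(u_++u_-)=\tfrac14(\|c_+\|+\|c_-\|)(1+u_+^Tu_-)\ge\tfrac12 .
$$

In $\mathcal Q_\beta$ this event has probability at least $(1-\beta^2)_+$. Now (17) and (6) give the lower bound.

For the upper bound, choose $0<p<\min\{\beta^2,1\}$ and $t>1$ with $pt^2<\beta^2$. Let $\xi$ equal $\pm t\bar c$ with probability $p/2$ each, and $0$ otherwise. The expected cosine is $1-p$. Adding a sufficiently small Gaussian gives a law in $\mathcal Q_\beta$ whose expected cosine is arbitrarily close to $1-p$. Apply Theorem 2 and let $p\uparrow\min\{\beta^2,1\}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 3(a)

We use the contraction inequality of Maurer (2016). For $L_0$-Lipschitz functions $\varphi_i:\mathbb R^d\to\mathbb R$ and independent random signs $\sigma_i$, it states that

$$
\mathbb E\sup_g\sum_i\sigma_i\varphi_i(g(x_i))\le\sqrt2L_0\,\mathbb E\sup_g\sum_i\boldsymbol\sigma_i^Tg(x_i).
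$$

The SPO+ loss is $2D_S$-Lipschitz in the prediction. As in Liu and Grigas, symmetrization and contraction bound the expected excess surrogate risk of $\hat g_S$ by $4\sqrt2D_SC'/\sqrt n$. The first claim follows from (6) and $D_S\le\sqrt\kappa d_S$.

For $\hat g_B$, the corresponding bound is $8\sqrt2C'/\sqrt n$. Lemmas 1 and 2 give

$$
V(\bar c,\hat c)\le\frac{\gamma_{\max}}\mu V_B(\bar c,\hat c)\le\frac{\kappa d_S}2\cdot4(1+\beta)\,G_B(\hat c).
$$

Integrating over $x$ and the sample proves the second claim. ∎

### C.2 Proof of Theorem 3(b)

*The feasible region.* Let $c=e_1+\xi$ with $\xi\sim\mathcal N(0,\beta^2I_d/d)$. Put $c^-=e_1-\xi$ and $Z=2(w(c^-)-w(c))$. The vector $Z$ is centered and bounded by $2D_S$, and

$$
\ell_{\rm SPO+}(e_1+\Delta,c)-\ell_{\rm SPO+}(e_1,c)=Z^T\Delta+V(c^-+2\Delta,c^-).\tag{21}
$$

The last term is nonnegative and has mean $G(e_1+\Delta)$.

On $S_0$, the third coordinate of $w(c)$ is $\kappa c_3/h_0(c)$. Hence $|Z_3|\ge4\sqrt\kappa\,|\xi_3|/(1+\|\xi\|)$. Write $\xi=\|\xi\|U$, with independent factors. We have $\mathbb E|U_3|\ge\sqrt{2/(\pi d)}$ and, since $\beta\ge1$, $\mathbb E\|\xi\|^{-1}\le\sqrt\pi$. Jensen's inequality gives

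$$
\mathbb E|Z_3|\ge\frac{4\sqrt{2/\pi}}{1+\sqrt\pi}\sqrt{\frac\kappa d}>\zeta:=\sqrt{\frac\kappa d}.
$$

By (15) and (16), $H_0\le24/(\beta\sqrt\kappa)$. As $\eta\to0$, the maximizers over $S_\eta$ converge boundedly to those over $S_0$. We can therefore fix $\eta>0$ such that $S=S_\eta$ satisfies

$$
\mathbb E|Z_3|\ge\zeta,\qquad H_\eta<\frac{25}{\beta\sqrt\kappa}.\tag{22}
$$

*The hypothesis class.* Let $x$ be uniform on $\{1,\dots,n\}$ and independent of $c$. Put

$$
a_n=\frac{C'}{2\sqrt n},\qquad b_n^2=10^{-4}a_n\zeta\beta\sqrt\kappa,
$$

so that $b_n\to0$ and $a_n/b_n\to0$. Define

$$
\mathcal H=\big\{x\mapsto e_1+tb_ne_2+s_xa_ne_3:\ 0\le t\le1,\ |s_x|\le t\text{ for all }x\big\}.
$$

This class is compact and convex, and it contains $g^*\equiv e_1$. Among $k$ samples, let $k_x$ be the number with feature value $x$. For all large $n$ and every $k$,

$$
\mathfrak R^k(\mathcal H)\le\frac{b_n}{\sqrt k}+\frac{a_n}k\,\mathbb E\sum_x\sqrt{k_x}\le\frac{b_n+a_n\sqrt n}{\sqrt k}\le\frac{C'}{\sqrt k}.
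$$

So the pair is admissible.

*The empirical minimizers.* Let $Z_{i,j}$ be coordinate $j$ of $Z$ at sample $i$. Define

$$
T=\frac1n\sum_x\Big|\sum_{i:x_i=x}Z_{i,3}\Big|,\qquad\bar Z=\frac1n\sum_iZ_{i,2},\qquad
W=\frac1n\sum_i\sum_\pm V\big(c_i^-+2b_ne_2\pm2a_ne_3,\ c_i^-\big).
$$

Keeping only the feature values that occur exactly once gives $\mathbb E\,T\ge(1-1/n)^{n-1}\zeta\ge\zeta/\mathrm e$. Changing one sample changes $T$ by at most $4D_S/n$. By the bounded differences inequality, $T\ge\zeta/3$ with probability tending to one. Also, $b_n|\bar Z|=O_P(n^{-3/4})=o_P(a_n)$.

By (2) and (22), for large $n$,

$$
\mathbb E\,W=(4H_\eta+o(1))\,b_n^2\le a_n\zeta/100 .
$$

Markov's inequality gives $W\le a_n\zeta/10$ with probability at least $9/10$. Hence, for large $n$, with probability at least $4/5$,

$$
\tfrac12a_nT>\tfrac32b_n|\bar Z|+W.\tag{23}
$$

Measure empirical risks relative to that of $g^*$. By (21), every predictor with $t\le1/2$ has empirical risk at least $-\frac12a_nT-\frac12b_n|\bar Z|$. Now take $t=1$ and choose each $s_x\in\{\pm1\}$ opposite in sign to $\sum_{i:x_i=x}Z_{i,3}$. This predictor has empirical risk at most $-a_nT+b_n|\bar Z|+W$. On the event (23), every minimizer therefore has $t>1/2$.

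For large $n$, (14) applies to every prediction in $\mathcal H$. It shows that every predictor with $t>1/2$ satisfies

$$
\mathcal E\ge\frac{\kappa b_n^2}{16}\gtrsim\frac{\kappa^2\beta C'}{\sqrt{dn}}.
$$

Since $d_S=2$ and $\beta\ge1$, this is the claimed bound. ∎

### C.3 Proof of Theorem 3(c)

We use the same set $S$ and Assouad's method. Put $\sigma=\beta/\sqrt d$, $M=\lceil2C'\sqrt n/\sigma\rceil$ and $a=C'/\sqrt M$. Let $x$ be uniform on $\{1,\dots,M\}$, and let

$$
\mathcal H=\{x\mapsto e_1+s_xae_2:\ s\in[-1,1]^M\}.
$$

As above, $\mathfrak R^k(\mathcal H)\le a\sqrt{M/k}=C'/\sqrt k$. For $s\in\{\pm1\}^M$, let $\mathbb P_s$ have conditional law $\mathcal N(e_1+s_xae_2,\sigma^2I_d)$. Every pair $(\mathcal H,\mathbb P_s)$ is admissible.

Suppose that $s$ and $s'$ differ only at $x$. The Kullback–Leibler divergence between the two laws of the sample is $2na^2/(M\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

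For large $n$, (14) shows that the regrets of any decision $w\in S$ under the two means $e_1\pm ae_2$ sum to

$$
2\sqrt{1+\kappa a^2}+2w_1\ge2\sqrt{1+\kappa a^2}-2\ge\kappa a^2/2 .
$$

The expected regrets of any method at $x$, under $s$ and under $s'$, therefore sum to at least $\kappa a^2/4$. Averaging over $x$ and $s$ shows that some $\mathbb P_s$ has $\mathbb E\,\mathcal E\ge\kappa a^2/8$. For large $n$ we have $M\le3C'\sqrt n/\sigma$, and so

$$
\mathbb E\,\mathcal E\ge\frac{\kappa\beta C'}{24\sqrt{dn}}.\qquad∎
$$
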